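# Robust Multistage Linear Optimization with Random Costs and Risk Aversion: The Complexity of a Third and a Fourth Stage

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider linear programs with a deterministic bounded feasible set whose cost coefficients are revealed over several stages. The criterion is the mean plus $\lambda$ times the conditional value-at-risk of the total cost, in the worst case over distributions with bounded first and second moments. The two-stage problem is known to be a semidefinite program. If either term of the criterion is dropped, a constant policy is optimal for any number of stages. We show that the sum behaves differently, for every fixed rational $\lambda>0$ and confidence level. The three-stage problem is NP-hard, even with only two scalar random costs. Its value can nevertheless be computed within $\varepsilon R$ in time polynomial in the input size and $1/\varepsilon$, where $R$ is an explicit bound on the size of the total cost. With four stages no such scheme exists unless P = NP. Computing the value to high precision is PSPACE-hard when the number of stages is part of the input. For any fixed number of stages, error $\varepsilon R$ is attained by a semidefinite program whose number of scenarios does not depend on the dimension.

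**Keywords:** Multistage optimization, distributional robustness, conditional value-at-risk, semidefinite programming, computational complexity

**MR(2010) Classification** 90C15, 90C22, 90C60

## 1 Introduction

Ling, Sun, Xiu and Yang (2017) [14] study the risk-averse two-stage problem

$$\min_{\mathbf x\in\mathcal X}\Big\{\mathbf c^\top\mathbf x+\sup_{\mathbb P\in\mathcal P}\big\{\mathbb E[\mathcal Q(\mathbf x,\mathbf q)]+\lambda\,\mathrm{CVaR}_\alpha(\mathcal Q(\mathbf x,\mathbf q))\big\}\Big\}.\tag{1.1}$$

Here $\mathcal Q$ is the value of a linear recourse problem with random cost vector $\mathbf q$, and $\mathrm{CVaR}_\alpha$ is the conditional value-at-risk at level $\alpha\in(0,1)$. After their size parameters are absorbed into the data, the distribution family is

$$\mathcal P=\big\{\mathbb P:\ |\mathbb E[\mathbf q]-\boldsymbol\mu|\le\boldsymbol\gamma,\ \ \mathbb E[\mathbf q\mathbf q^\top]\preceq\boldsymbol\Gamma\big\},\qquad\boldsymbol\Gamma=\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^\top,\quad\boldsymbol\Sigma\succ0,\quad\boldsymbol\gamma\ge0.\tag{1.2}$$

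As in the earlier work of Bertsimas, Doan, Natarajan and Teo (2010) [3], random costs lead to a semidefinite program (SDP), while random constraints lead to an NP-hard problem.

In the portfolio application of [14], the returns of both periods are random, and the first is replaced by a scenario average so that (1.1) applies. This suggests a question. *Do random costs remain tractable if they are revealed in more than one step?*

Let $\mathbf q=(\mathbf q_1,\dots,\mathbf q_T)\in\mathbb R^m$ with $\mathbf q_t\in\mathbb R^{m_t}$. The decisions $\mathbf y=(\mathbf y_0,\dots,\mathbf y_T)$ must lie in a nonempty polytope $\mathcal Y$ given by rational linear inequalities. A prescribed subvector $\mathbf h_t$ of $\mathbf y_t$, called the holding, carries the random cost. The total cost is

$$C(\mathbf q,\mathbf y)=\mathbf c^\top\mathbf y+\sum_{t=1}^T\mathbf q_t^\top\mathbf h_t .$$

A *policy* is a Borel map $\mathbf y(\cdot):\mathbb R^m\to\mathcal Y$ in which $\mathbf y_t$ depends only on $\mathbf q_1,\dots,\mathbf q_t$. The $(T+1)$-stage problem is

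$$V=\inf_{\mathbf y(\cdot)}\ \sup_{\mathbb P\in\mathcal P}\big\{\mathbb E[C(\mathbf q,\mathbf y(\mathbf q))]+\lambda\,\mathrm{CVaR}_\alpha(C(\mathbf q,\mathbf y(\mathbf q)))\big\}.\tag{1.3}$$

The risk measure is applied once, to the total cost. For $T=1$ we recover (1.1) with a bounded feasible set, up to a rescaling of $\mathbf c$. Errors are measured against

$$R=\max_{\mathbf y\in\mathcal Y}\|\mathbf y\|\cdot\big(\|\mathbf c\|+\sqrt{\operatorname{tr}\boldsymbol\Gamma}\big),$$

which bounds the $L^2$ norm of the total cost for every policy and every $\mathbb P\in\mathcal P$.

Multistage models with moment information have been studied for random demand, for instance by Xin and Goldberg (2021) [23]. Gao, Arora and Huang (2024) [8] obtain convex dynamic programs for random costs under expectation, nested-distance ambiguity and stagewise independence.

Earlier hardness results rest on features that (1.3) lacks. Dyer and Stougie (2006) [6], Hanasusanto, Kuhn and Wiesemann (2016) [11] and Buchheim (2026) [5] integrate against a prescribed distribution. Eckstein, Eskandani and Fan (2016) [7] show that risk-averse models become NP-hard when time consistency is imposed through multilevel constraints. Poss et al. (2026) [19] and Grüne et al. (2026) [10] classify robust problems with uncertain constraints or discrete variables. Problem (1.3) has continuous variables, deterministic constraints and no prescribed distribution, and it is convex in the policy. We know of no earlier result on its complexity for $T\ge2$.

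Our results for fixed rational $\alpha\in(0,1)$ and $\lambda>0$ are as follows.

| Stages | Scenarios in an SDP with error $\varepsilon R$ | Lower bound |
|---|---|---|
| 2 | two, with no error (cf. [3]) | none |
| 3 | $O(\varepsilon^{-2})$ | NP-hard, even for $m=2$ |
| 4 | $\exp(O(\varepsilon^{-2}\log(2/\varepsilon)))$ | no algorithm polynomial in the input size and $1/\varepsilon$, unless P = NP |
| part of the input | bounded in terms of $T$ and $\varepsilon$ | PSPACE-hard, even if all $m_t=1$ |

The lower bounds in the second and last rows concern an accuracy written in binary. In contrast, the mean alone and CVaR alone are each optimized by a constant policy, for every $T$.

The proofs treat the tail event of CVaR as a hidden binary state. Conditional tail probabilities appear in the decomposition of Pflug and Pichler (2016) [18], and the gradual disclosure of a hidden state is the subject of Aumann and Maschler (1995) [1]. Our scenario trees discretize nested distributions in the sense of Pflug (2010) [17]. For the lower bounds, we show that linear costs can charge the decision maker the quadratic score of Brier (1950) [4] for forecasting the tail event. The forecast then enters the constraints and acts as a random right-hand side.

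Section 2 derives the hidden-state form of (1.3), and Section 3 constructs the semidefinite approximation. Section 4 proves the lower bounds. Section 5 applies the results to a two-stage example, which shows that the SDP stated in [14] needs a second recourse vector.

**Notations.** We write $\mathbf q_{[t]}=(\mathbf q_1,\dots,\mathbf q_t)$, and likewise for other sequences. The $\sigma$-algebra generated by $\mathbf q_{[t]}$ is $\mathcal F_t$. Absolute values and inequalities of vectors are taken entrywise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf A\cdot\mathbf B=\operatorname{tr}(\mathbf A\mathbf B)$. Throughout,

$$p=1-\alpha,\qquad\kappa=\lambda/p,\qquad w(\theta)=1+\kappa\theta .$$

## 2 The tail event as a hidden state

The dual representation of CVaR (see [20, Chapter 6]) gives, for every integrable $X$,

$$\mathbb E[X]+\lambda\,\mathrm{CVaR}_\alpha(X)=\max_B\ \mathbb E[w(B)X].\tag{2.1}$$

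The maximum runs over $\{0,1\}$-valued variables $B$ with mean $p$, defined on an extension of the probability space.

Let $\mathcal A$ be the convex set of finitely supported laws of $(\mathbf q,B)$ such that $\mathbb E[B]=p$ and the law of $\mathbf q$ lies in $\mathcal P$. Put

$$W(\mathbb A)=\min_{\mathbf y(\cdot)}\mathbb E_{\mathbb A}[w(B)C(\mathbf q,\mathbf y(\mathbf q))],\qquad W^*=\sup_{\mathbb A\in\mathcal A}W(\mathbb A).$$

In this minimum it suffices to specify nonanticipative decisions on the support of $\mathbb A$. Once a history leaves the support, one can follow a fixed scenario that shares its longest supported prefix.

By (2.1), $V\ge W^*$. For the converse we use the theorem of Kneser [13]: a function on a product of two convex sets satisfies $\min\sup=\sup\min$ if it is affine in each variable, the minimizing variable ranges over a compact set, and the function is continuous in that variable.

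The set of all nonanticipative maps $\mathbb R^m\to\mathcal Y$, measurable or not, is convex and compact in the product topology. Expectations under finitely supported laws are continuous on it. Hence some such map $\mathbf y^*$ satisfies

$$\mathbb E_{\mathbb A}[w(B)C(\mathbf q,\mathbf y^*(\mathbf q))]\le W^*\quad\text{for all }\mathbb A\in\mathcal A .$$

Let $\psi(a,\mathbf u,\mathbf G)$ be the supremum of this expectation over finitely supported laws with

$$\mathbb E[B]=a,\qquad|\mathbb E[\mathbf q]-\mathbf u|\le\boldsymbol\gamma,\qquad\mathbb E[\mathbf q\mathbf q^\top]\preceq\mathbf G .$$

The function $\psi$ is concave, never equals $+\infty$, and is nondecreasing in $\mathbf G$. It is finite near $(p,\boldsymbol\mu,\boldsymbol\Gamma)$ because $\boldsymbol\Sigma\succ0$. It therefore has a supergradient $(\nu,\mathbf v,\mathbf Z)$ at that point, with $\mathbf Z\succeq0$.

Apply the supergradient inequality to the point mass at $(\mathbf q,b)$, taking $u_i=q_i-\gamma_i\operatorname{sign}(v_i)$. For all $\mathbf q$ and $b\in\{0,1\}$ we obtain $w(b)C(\mathbf q,\mathbf y^*(\mathbf q))\le f(\mathbf q,b)$, where

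$$f(\mathbf q,b)=W^*+\nu(b-p)+\mathbf v^\top(\mathbf q-\boldsymbol\mu)-\boldsymbol\gamma^\top|\mathbf v|+\mathbf Z\cdot(\mathbf q\mathbf q^\top-\boldsymbol\Gamma).$$

Thus the following sentence about real numbers is true:

$$\exists\mathbf y_0\,\forall\mathbf q_1\,\exists\mathbf y_1\cdots\forall\mathbf q_T\,\exists\mathbf y_T:\quad\mathbf y\in\mathcal Y,\quad w(b)C(\mathbf q,\mathbf y)\le f(\mathbf q,b)\ \ (b=0,1).$$

At each stage, the histories from which the rest of the sentence holds form a semialgebraic set, by the Tarski–Seidenberg theorem. A semialgebraic family of nonempty sets has a semialgebraic selection [22, Chapter 6]. Selecting stage by stage gives a semialgebraic, and hence Borel, policy with $w(b)C\le f(\mathbf q,b)$ everywhere.

Finally, $\mathbb E[f(\mathbf q,B)]\le W^*$ whenever $\mathbb E[B]=p$ and the law of $\mathbf q$ lies in $\mathcal P$. By (2.1), this policy has worst-case risk at most $W^*$. We have proved the following.

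**Theorem 2.1** *The infimum in (1.3) is attained, and $V=\sup_{\mathbb A\in\mathcal A}W(\mathbb A)$.*

To bound $V$ from above, we may therefore let the decision maker know $\mathbb A$ and compute conditional expectations under it. Before using this, we dispose of the two pure criteria.

**Proposition 2.2** *If $\lambda=0$, or if the expectation term is deleted from (1.3), then a constant policy is optimal for every $T$.*

**Proof.** Formula (2.1) holds with weight $w(b)=1$ in the first case and $w(b)=\kappa b$ in the second. For a constant policy, replacing $\mathbf q$ by $\mathbb E[\mathbf q\mid B]$ preserves $\mathbb E[w(B)C]$ and membership in $\mathcal P$. By Kneser's theorem, the best constant policy therefore has value

$$\sup_{\mathbb A\in\mathcal A}\ \min_{\mathbf y\in\mathcal Y}\ \mathbb E_{\mathbb A}[w(B)C(\mathbf q,\mathbf y)].$$

Given $\mathbb A$, replace $\mathbf q$ by $\mathbb E[\mathbf q]$ in the first case and by $\mathbb E[\mathbf q\mid B]$ in the second. The new law $\mathbb A'$ lies in $\mathcal A$, and at most one value of $\mathbf q$ carries weight under it. Hence $V\ge W(\mathbb A')=\min_{\mathbf y\in\mathcal Y}\mathbb E_{\mathbb A}[w(B)C(\mathbf q,\mathbf y)]$. $\square$

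## 3 Semidefinite approximation for a fixed number of stages

In this section we discretize the information about $B$ and leave the cost vectors as continuous variables.

Fix $\delta\in(0,1]$ and put $\mathcal Z_T=\{0,1\}$. For $t=T-1,\dots,1$, let $N_t=\lceil|\mathcal Z_{t+1}|/(2\delta)\rceil$, and let $\mathcal Z_t$ be the set of probability vectors on $\mathcal Z_{t+1}$ whose entries are multiples of $1/N_t$. The last label is the tail indicator. The label before it is a tail probability, and the one before that is a distribution of tail probabilities.

A *scenario* is a sequence $z=(z_1,\dots,z_T)$ with $z_t\in\mathcal Z_t$ and

$$\omega(z):=\prod_{t=1}^{T-1}z_t(z_{t+1})>0 .$$

The variables are a probability vector $\pi$ on $\mathcal Z_1$ and vectors $\mathbf x_t(z_{[t]})\in\mathbb R^{m_t}$. Write $\mathbf x(z)=(\mathbf x_t(z_{[t]}))_{t=1}^T$ and $P(z)=\omega(z)\pi(z_1)$. Let $\mathbf X$ be the matrix with columns $\omega(z)\mathbf x(z)$. Define

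$$\begin{aligned}V_\delta=\max_{\pi,\mathbf x}\ &\min_{\mathbf y(\cdot)}\ \sum_z w(z_T)\,\omega(z)\Big[\pi(z_1)\mathbf c^\top\mathbf y(z)+\sum_{t=1}^T\mathbf x_t(z_{[t]})^\top\mathbf h_t(z)\Big]\\
\text{s.t. }&\sum_zP(z)z_T=p,\qquad\Big|\sum_z\omega(z)\mathbf x(z)-\boldsymbol\mu\Big|\le\boldsymbol\gamma,\qquad\begin{bmatrix}\boldsymbol\Gamma&\mathbf X\\\mathbf X^\top&\operatorname{Diag}(P)\end{bmatrix}\succeq0 .\end{aligned}\tag{3.1}$$

In the inner problem, $\mathbf y(z)\in\mathcal Y$ and $\mathbf y_t(z)$ depends only on $z_{[t]}$. This is a feasible bounded linear program whose cost vector is linear in $(\pi,\mathbf x)$. Replacing it by its dual turns (3.1) into an SDP of size polynomial in the input size and the number of scenarios.

**Lemma 3.1** $V_\delta\le V\le V_\delta+\kappa R\sqrt{(T-1)\delta}$.

**Proof.** The matrix inequality says that $\mathbf x(z)=0$ whenever $P(z)=0$, and that the vectors $\mathbf q(z)=\mathbf x(z)/\pi(z_1)$ of the other scenarios satisfy $\sum_zP(z)\mathbf q(z)\mathbf q(z)^\top\preceq\boldsymbol\Gamma$. So a feasible point defines a law $\mathbb A\in\mathcal A$ with $B=z_T$. Every policy induces a feasible solution of the inner problem. The objective is therefore at most $W(\mathbb A)\le V$.

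For the second inequality, fix $\mathbb A\in\mathcal A$. The value $W(\mathbb A)$ does not decrease if decisions may use randomness independent of $(\mathbf q,B)$, since one can condition on that randomness. Nor does it decrease if $\mathbf y_T$ may depend on $B$, since the best last decision minimizes $C$ whatever the positive weight is.

Take uniform variables $U_t,U'_t$ on $[0,1)$, independent of each other and of $(\mathbf q,B)$. Let $\mathcal H_t$ be generated by $\mathbf q_{[t]},U_{[t]},U'_{[t]}$, and also by $B$ when $t=T$.

*Backward rounding.* Put $\zeta_T=B$. For $t<T$, let $\nu_t$ be the conditional law of $\zeta_{t+1}$ given $\mathcal F_t$. Split $[0,1)$ into intervals whose lengths are the entries of $\nu_t$. Let $\zeta_t\in\mathcal Z_t$ record the fraction of the points $(U_t+i)/N_t$, $0\le i<N_t$, that falls in each interval.

Then $\mathbb E[\zeta_t\mid\mathcal F_t]=\nu_t$. Each entry changes by at most $1/N_t$, so $\zeta_t$ is within $\delta$ of $\nu_t$ in total variation. Since $\zeta_{t+1}$ is a function of $(\mathbf q,B,U_{t+1})$, its conditional law given $\mathcal H_t$ is also $\nu_t$.

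*Forward coupling.* Put $z_1=\zeta_1$. Given $\mathcal H_t$, take a maximal coupling of the laws $\nu_t$ and $z_t$. Use $U'_{t+1}$ to draw $z_{t+1}$ from this coupling, conditionally on $\zeta_{t+1}$. Then $z_{t+1}$ is $\mathcal H_{t+1}$-measurable and has conditional law $z_t$ given $\mathcal H_t$. On the event $z_t=\zeta_t$, it differs from $\zeta_{t+1}$ with conditional probability at most $\delta$. Hence

$$\Pr(z_T\ne B)\le(T-1)\delta .\tag{3.2}$$

The laws of $z_{t+1}$ and $\zeta_{t+1}$ are $\mathbb E[z_t]$ and $\mathbb E[\zeta_t]$. By induction, $z_t$ and $\zeta_t$ have the same law for every $t$. In particular, $\mathbb E[z_T]=p$.

*Averaging the costs.* Given $\mathcal H_t$, the law of $(z_{t+1},\dots,z_T)$ depends only on $z_t$. Since $\mathbf q_t$ and $z_{[t]}$ are $\mathcal H_t$-measurable,

$$\mathbb E[\mathbf q_t\mid z]=\mathbb E[\mathbf q_t\mid z_{[t]}].$$

Let $\pi$ be the law of $z_1$, and put $\mathbf x(z)=\pi(z_1)\mathbb E[\mathbf q\mid z]$, with value zero if $\pi(z_1)=0$. The last identity shows that $\mathbf x_t$ depends only on $z_{[t]}$. The sequence $z$ has law $P$, so Jensen's inequality makes $(\pi,\mathbf x)$ feasible in (3.1).

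For any $\mathbf y(\cdot)$ feasible in the inner problem, the objective equals

$$\mathbb E[w(z_T)C(\mathbf q,\mathbf y(z))]\ \ge\ \mathbb E[w(B)C(\mathbf q,\mathbf y(z))]-\kappa\,\mathbb E\big[\mathbf 1_{\{z_T\ne B\}}|C|\big].$$

The first term on the right is at least $W(\mathbb A)$. By (3.2) and Cauchy–Schwarz, the subtracted term is at most $\kappa R\sqrt{(T-1)\delta}$. Theorem 2.1 completes the proof. $\square$

Problem (3.1) maximizes a concave function, evaluated by linear programming, over an explicitly bounded convex set. Some first labels force $z_T=0$ and others force $z_T=1$, so there is a feasible $\pi>0$ of polynomial bit length. Together with $\mathbf x(z)=\pi(z_1)\boldsymbol\mu$, it satisfies strictly all constraints that are not equalities. The ellipsoid method [9] thus computes $V_\delta$ in time polynomial in the size of (3.1) and the number of digits required.

There are two scenarios for $T=1$ and $2\lceil1/\delta\rceil$ for $T=2$. For $T=3$ we have $|\mathcal Z_2|=\lceil1/\delta\rceil+1$ and $|\mathcal Z_1|\le(N_1+1)^{|\mathcal Z_2|}$, with $N_1=O(\delta^{-2})$. Taking $\delta=\min\{1,\varepsilon^2/(4\kappa^2T)\}$ gives the main result of this section.

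**Theorem 3.2** *Fix rational $\alpha\in(0,1)$ and $\lambda>0$, and let $\varepsilon\in(0,1]$. The value $V$ can be computed within $\varepsilon R$ in time polynomial in the input size and a number $S(T,\varepsilon)$ that does not depend on the dimensions. One may take*

$$S(2,\varepsilon)=O(\varepsilon^{-2}),\qquad S(3,\varepsilon)=\exp\big(O(\varepsilon^{-2}\log(2/\varepsilon))\big).$$

*For $T=1$, problem (3.1) has two scenarios and is exact.*

## 4 Hardness with three or more stages

Fix rational $\alpha\in(0,1)$ and $\lambda>0$. All instances in this section have $\boldsymbol\gamma=0$, and $\boldsymbol\mu,\boldsymbol\Gamma$ are the moments of a *reference law* $\mathbb A^*$. Consequently,

$$\mathbb E_{\mathbb A}[f(\mathbf q)^2]\le\mathbb E_{\mathbb A^*}[f(\mathbf q)^2]\quad\text{for every affine }f\text{ and every }\mathbb A\in\mathcal A.\tag{4.1}$$

Let $\varphi$ be a formula in conjunctive normal form with $k\ge2$ variables and $M$ nonempty clauses. We reduce from two problems.

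**Problem 1** Is $\varphi$ satisfiable?

**Problem 2** Given quantifiers $\mathsf Q_t\in\{\exists,\forall\}$, is $\mathsf Q_1\beta_1\cdots\mathsf Q_k\beta_k\,\varphi(\boldsymbol\beta)$ true?

The first is NP-complete and the second is PSPACE-complete [21]. We assume $\varphi(\mathbf 0)=0$, which can be arranged by adding an existential variable and its unit clause. This keeps the polytopes below nonempty.

For $\mathbf u\in[0,1]^k$, give the literals the values $u_i$ and $1-u_i$, and define

$$\Phi(\mathbf u)=1-M+\sum_{\text{clauses}}(\text{largest value of a literal in the clause}).$$

This function is convex and $M$-Lipschitz in the maximum norm. It equals $1$ at satisfying assignments and is at most $0$ at the other vertices. If $\varphi$ is unsatisfiable, then $\Phi\le0$ on the whole cube. A constraint $\Phi(\mathbf u)\le v$ becomes linear after adding one variable in $[0,1]$ per clause.

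### 4.1 Betting on the tail event

A *core* consists of a polytope of decisions $\mathbf y'=(\mathbf y_0,\dots,\mathbf y_{T-1})$, with holdings $\mathbf h_1,\dots,\mathbf h_{T-1}$, and two affine functions $A_0(\mathbf y')$ and $A_1(\mathbf y')$. The last random cost is a scalar $s=q_T$, and $s=B$ under the reference law. For $\mathbb A\in\mathcal A$, put

$$J(\mathbb A)=\min_{\mathbf y'(\cdot)}\mathbb E_{\mathbb A}\Big[A_B(\mathbf y')+w(B)\sum_{t<T}\mathbf q_t^\top\mathbf h_t\Big],\qquad\rho=\rho(\mathbb A)=\big(\mathbb E_{\mathbb A}(s-B)^2\big)^{1/2}.$$

Since $\mathbb E[s^2]\le p$, we have $\rho\le2$.

We complete the core by a last stage $\mathbf y_T=(a,h_T)$ with the linear constraints

$$a=A_0(\mathbf y'),\qquad h_T=L+A_1(\mathbf y')/w(1)-A_0(\mathbf y').$$

The only deterministic cost is $a$, so $C=a+s\,h_T+\sum_{t<T}\mathbf q_t^\top\mathbf h_t$. A large constant $L$ forces every nearly worst law to make $s$ close to $B$.

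**Lemma 4.1** *Let $U$, $\Delta>0$ and $K$ be given, with $|A_0|,|A_1|\le K$ on the core. Put $L=\lceil4(3+\kappa)^2K^2/(\kappa\Delta)\rceil$ and $V_0=Lp\,w(1)+U$.*

*(i) If $J(\mathbb A)\le U+\Delta/4+K\rho(\mathbb A)$ for all $\mathbb A\in\mathcal A$, then $V\le V_0+3\Delta/8$.*

*(ii) If $J(\mathbb A^*)\ge U+7\Delta/8$, then $V\ge V_0+7\Delta/8$.*

**Proof.** Since $w(B)\big(a+(h_T-L)B\big)=A_B$, we have

$$w(B)C=A_B+w(B)\sum_{t<T}\mathbf q_t^\top\mathbf h_t+L\,w(B)s+w(B)(h_T-L)(s-B).$$

Here $|w(B)(h_T-L)|\le(2+\kappa)K$. Moreover,

$$\mathbb E[w(B)s]=p+\tfrac\kappa2\big(\mathbb E[B^2]+\mathbb E[s^2]-\rho^2\big)\le p\,w(1)-\tfrac\kappa2\rho^2,$$

with equality when $s=B$. Thus $W(\mathbb A^*)=Lp\,w(1)+J(\mathbb A^*)$, which gives (ii). Under the hypothesis of (i),

$$W(\mathbb A)\le V_0+\frac\Delta4+(3+\kappa)K\rho-\frac{L\kappa}2\rho^2\le V_0+\frac\Delta4+\frac{(3+\kappa)^2K^2}{2\kappa L}\le V_0+\frac{3\Delta}8 .$$

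Theorem 2.1 now gives (i). $\square$

It remains to build cores that satisfy (i) when the answer is no and (ii) when it is yes.

### 4.2 Three stages, and an unbounded number of stages

#### 4.2.1 Problem formulation

Let $\tau(x)=\min\{2x,2-2x\}$. Its iterates on $[0,1]$ are $\tau^j(x)=\operatorname{dist}(2^jx,2\mathbb Z)$. Define the polytope

$$\mathcal G_N=\{\mathbf g=(g_0,\dots,g_N)\in[0,1]^{N+1}:\ g_j\le\tau(g_{j-1}),\ j=1,\dots,N\}$$

and the loss

$$\Lambda(\mathbf g,x)=g_0-\sum_{j=1}^N4^{-j}g_j-2g_0x+x^2 .$$

The loss is affine in $\mathbf g$. For a random variable $X$ with mean $x$,

$$\mathbb E[\Lambda(\mathbf g,X)]=\Lambda(\mathbf g,x)+\operatorname{Var}X.\tag{4.2}$$

The underlying approximation of the square is due to Yarotsky (2017) [24]; see also Beach, Hildebrand and Huchette (2022) [2]. Encoding many bits in one quadratic direction goes back to Pardalos and Vavasis (1991) [16]. We need the following stability estimate.

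**Lemma 4.2** *Let $x\in[0,1]$. The truthful report $g_j=\tau^j(x)$ has $\Lambda(\mathbf g,x)\le4^{-N}$. Every $\mathbf g\in\mathcal G_N$ satisfies $0\le\Lambda(\mathbf g,x)\le2$ and $|g_j-\tau^j(x)|\le4^j\sqrt{\Lambda(\mathbf g,x)}$.*

**Proof.** Put $\chi(u)=u(1-u)$ and $d_j=\tau(g_{j-1})-g_j\ge0$. Put also $D_j=d_j\,(2-\tau(g_{j-1})-g_j)\ge d_j^2$. The identity $4\chi(u)=\tau(u)(2-\tau(u))$ gives

$$4\chi(g_{j-1})=g_j+\chi(g_j)+D_j .$$

Multiplying by $4^{-j}$ and summing, we get

$$\Lambda(\mathbf g,x)=(g_0-x)^2+\sum_{j=1}^N4^{-j}D_j+4^{-N}\chi(g_N).$$

This proves the first claim and $\Lambda\ge0$. Also $\Lambda\le g_0+x^2\le2$. Since $\tau$ is 2-Lipschitz,

$$|g_j-\tau^j(x)|\le2^j\Big(|g_0-x|+\sum_{i=1}^j2^{-i}d_i\Big)\le2^j\sqrt{(j+1)\Lambda}\le4^j\sqrt\Lambda.\qquad\square$$

Let $\eta=2^{-k}/(M+2)$. Let $\ell\ge2$ be the least integer with $2^{2-\ell}<\min\{\eta,p,1-p\}$. Put

$$\Delta=4^{-k}\,16^{-\ell k}\,\eta^2/4,$$

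and let $N\ge\ell k$ be the least integer with $k4^{-N}\le\Delta/4$.

*The reference law.* Draw $\beta_i\in\{0,1\}$ and $\sigma_i\in\{\pm1\}$, for $i=1,\dots,k$, independently and uniformly. Put

$$x_i=\tfrac12+\sum_{j\le i}\sigma_j\beta_j2^{-\ell j}.$$

Given these variables, let $B=1$ with probability $p+2x_k-1\in(0,1)$. Put $s=B$ and $\bar B=(1-p+B)/2$. The earlier costs are as follows.

- For Problem 1, take $T=2$ and $q_1=x_k$.
- For Problem 2, take $T=k+1$ and $q_t=x_t$ for $t\le k$.

In both cases $(\tfrac12,q_1,\dots,q_{T-1},\bar B)$ is a martingale whose increments have positive variance. Hence $\boldsymbol\Sigma\succ0$. The moments are computable in polynomial time from $\operatorname{Var}x_i=\frac12\sum_{j\le i}4^{-\ell j}$. The formula for $\tau^j$ gives

$$|\tau^{\ell i}(x_j)-\beta_i|\le2^{1-\ell}<\eta/2\qquad(i\le j\le k).\tag{4.3}$$

*The core.* At each stage $t=1,\dots,T-1$, the decision maker reports $\mathbf g^t\in\mathcal G_N$ and holds $h_t=0$. Put

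$$A_b=\sum_{t=1}^{T-1}\Lambda\big(\mathbf g^t,\tfrac{1-p+b}2\big),\qquad K=2k,\qquad e_t=\mathbb E_{\mathbb A^*}(q_t-\bar B)^2,\qquad U=\sum_{t=1}^{T-1}e_t .$$

For Problem 1, set $u_i=g^1_{\ell i}$ and impose $\Phi(\mathbf u)\le0$.

For Problem 2, set $u_t=g^t_{\ell t}$. As in games against nature [15], the decision maker makes claims that are checked along a random branch. For $t=1,\dots,k$, add variables $v_t^0,v_t^1\in[0,1]$ at stage $t-1$ and $v_t\in[0,1]$ at stage $t$. Impose

$$\begin{gathered}v_0=0,\qquad v_t\le v_t^0+u_t,\qquad v_t\le v_t^1+1-u_t,\qquad\Phi(\mathbf u)\le v_k,\\
v_{t-1}\ge\max\{v_t^0,v_t^1\}\ \text{ if }\mathsf Q_t=\exists,\qquad v_{t-1}\ge v_t^0+v_t^1-1\ \text{ if }\mathsf Q_t=\forall .\end{gathered}\tag{4.4}$$

Both instances have polynomial encoding length. Below, $F_t(\beta_1,\dots,\beta_t)\in\{0,1\}$ is the truth value of the quantified formula with its first $t$ variables fixed.

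#### 4.2.2 Analysis

*Suppose the answer is no.* We first check that every sequence of reports can be completed feasibly without anticipation. For Problem 1 this holds because $\Phi\le0$ on the cube.

For Problem 2, let $\bar F_t$ be the multilinear extension of $F_t$. Take $v_t=\bar F_t(u_{[t]})$ and $v_t^j=\bar F_t(u_{[t-1]},j)$. Then $v_0=0$ and $v_t=(1-u_t)v_t^0+u_tv_t^1$, which gives the two upper bounds on $v_t$. The second line of (4.4) holds at the vertices of the cube, and so it holds everywhere by averaging. Finally, $\Phi\le\bar F_k$ by Jensen's inequality.

Now take any $\mathbb A\in\mathcal A$, and report $\mathbb E_{\mathbb A}[\bar B\mid\mathcal F_t]$ truthfully at stage $t$. By (4.2) and Lemma 4.2, the expected loss at that stage is at most

$$4^{-N}+\mathbb E\big(\mathbb E[\bar B\mid\mathcal F_t]-\bar B\big)^2\le4^{-N}+\mathbb E(q_t-\bar B)^2 .$$

By (4.1), the variable $q_t-(1-p+s)/2$ has second moment at most $e_t\le1$. Hence

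$$\mathbb E(q_t-\bar B)^2\le(\sqrt{e_t}+\rho/2)^2\le e_t+2\rho .$$

Summing over $t$ gives $J(\mathbb A)\le U+\Delta/4+K\rho$.

*Suppose the answer is yes.* Fix any core policy under $\mathbb A^*$. We claim that $|u_i-\beta_i|>\eta$ for some $i$ and some outcome $(\boldsymbol\beta,\boldsymbol\sigma)$. Assume otherwise.

For Problem 1, a satisfying $\boldsymbol\beta$ gives $\Phi(\mathbf u)\ge1-M\eta>0$, which is infeasible.

For Problem 2, consider the outcomes with all $\sigma_i=1$. On them, the decisions of stage $t$ are functions of $\beta_{[t]}$. We show by backward induction that

$$v_t\ge F_t(\beta_{[t]})-\eta_t,\qquad\text{where }\eta_k=M\eta\text{ and }\eta_{t-1}=2(\eta_t+\eta).$$

For $t=k$ this follows from $v_k\ge\max\{0,\Phi(\mathbf u)\}$. If it holds for $t$, the branch $\beta_t=j$ gives $v_t^j\ge F_t(\beta_{[t-1]},j)-\eta_t-\eta$. The second line of (4.4), together with $v_{t-1}\ge0$, then gives the bound for $t-1$. Since $\eta_0=2^k(M+2)\eta-2\eta<1$ and $F_0=1$, we obtain $v_0>0$. This contradiction proves the claim.

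By the claim and (4.3), some report satisfies $|g^t_{\ell i}-\tau^{\ell i}(q_t)|>\eta/2$ on an outcome of probability $4^{-k}$. Under $\mathbb A^*$ we have $q_t=\mathbb E[\bar B\mid\mathcal F_t]$. Thus (4.2) and Lemma 4.2 give

$$\mathbb E[A_B]=U+\sum_t\mathbb E[\Lambda(\mathbf g^t,q_t)]\ge U+\Delta .$$

By Lemma 4.1, an approximation of $V$ within $\Delta/5$ decides the problem.

**Theorem 4.3** *Fix rational $\alpha\in(0,1)$ and $\lambda>0$. Computing $V$ to an additive accuracy given in binary is*

*(a) NP-hard for three stages, even if $m_1=m_2=1$ and $\boldsymbol\gamma=0$;*

*(b) PSPACE-hard when $T$ is part of the input, even if all $m_t=1$ and $\boldsymbol\gamma=0$.*

### 4.3 Four stages

The gap in Theorem 4.3(a) is exponentially small relative to $R$. With one more stage we obtain an inverse polynomial gap. The idea is to let the first observation determine the *distribution* of a later tail probability. That distribution can encode a whole assignment at low precision.

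#### 4.3.1 Problem formulation

Take $T=3$, with $\mathbf q_1,\mathbf q_2\in\mathbb R^k$ and $q_3=s$. For $l\in\{\pm1,\dots,\pm k\}$, let $\mathbf e_l$ be $\operatorname{sign}(l)$ times the $|l|$-th unit vector. Put

$$H=\min\{p,1-p\}/(2k),\qquad\theta_l=p+Hl\in(0,1),\qquad\hat s(\mathbf q_2)=p+H\sum_{j=1}^kj\,q_{2j}.$$

*The reference law.* Fix $\boldsymbol\sigma^*\in\{\pm1\}^k$. Choose $d$ with $k<2^d\le2k$, and distinct nonzero vectors $\mathbf a_1,\dots,\mathbf a_k\in\mathbb F_2^d$. For uniform $\mathbf r\in\mathbb F_2^d$, put $\sigma_j=\sigma_j^*(-1)^{\mathbf a_j^\top\mathbf r}$. Then

$$\mathbb E[\boldsymbol\sigma]=0,\qquad\mathbb E[\boldsymbol\sigma\boldsymbol\sigma^\top]=\mathbf I,\qquad\Pr(\boldsymbol\sigma=\boldsymbol\sigma^*)\ge1/(2k).$$

Draw an independent uniform index $i\in\{1,\dots,k\}$ and let $l=\sigma_i\,i$. Put $\mathbf q_1=\boldsymbol\sigma/k$ and $\mathbf q_2=\mathbf e_l$. Let $s=B$, where $B=1$ with conditional probability $\theta_l=\hat s(\mathbf q_2)$.

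The variables $\mathbf q_1$, $\mathbf q_2-\mathbf q_1$ and $s-\hat s(\mathbf q_2)$ are centered and mutually uncorrelated. Their covariances are

$$k^{-2}\mathbf I,\qquad(k^{-1}-k^{-2})\mathbf I,\qquad e:=\mathbb E[\theta_l(1-\theta_l)]=p(1-p)-H^2(k+1)(2k+1)/6 .$$

So $\boldsymbol\Sigma\succ0$. The moments do not depend on $\boldsymbol\sigma^*$, so the reduction need not know it. By (4.1), every $\mathbb A\in\mathcal A$ satisfies

$$\mathbb E\|\mathbf q_2\|^2\le1,\qquad\mathbb E\|\mathbf q_2-\mathbf q_1\|^2\le1-1/k,\qquad\mathbb E(s-\hat s(\mathbf q_2))^2\le e .\tag{4.5}$$

*The core.* Define

$$\Delta=\frac1{2Mk^3},\quad K_1=1+\frac8\Delta,\quad K_2=\frac{4K_1(2+\kappa)+8}H,\quad K_3=\frac{2K_2^2}\Delta,\quad n=\Big\lceil\frac{8(K_3+2\kappa K_1+k)}\Delta\Big\rceil .$$

Let $\Xi$ and $\Theta$ be the sets of multiples of $1/n$ in $[-1,1]$ and $[0,1]$. For $\theta\in\Theta$, put $\mathbf f(\theta)=\mathbf e_l$ for a label $l$ with $\theta_l$ nearest to $\theta$.

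At stage 1 the decision maker chooses probability vectors $\nu_1,\dots,\nu_k$ on $\Xi$. Put $x_j=\sum_\xi\xi\,\nu_j(\xi)$ and $u_j=\sum_{\xi>0}\nu_j(\xi)$. The constraints are $\Phi(\mathbf u)\le0$ and $\mathbf h_1=0$.

At stage 2 the decision maker chooses a probability vector $\pi$ on $\Theta$ and vectors $\mathbf z_\theta\in\mathbb R^k$, subject to

$$\|\mathbf z_\theta\|_\infty\le\pi(\theta),\qquad\sum_\theta\mathbf z_\theta=\mathbf x,\qquad\mathbf h_2=2K_1\sum_\theta\pi(\theta)\frac{\mathbf f(\theta)}{w(\theta)}.$$

Finally, put

$$A_b=K_3\sum_\theta\pi(\theta)(\theta-b)^2+\sum_{j,\xi}\xi^2\nu_j(\xi)-2\sum_\theta\mathbf z_\theta^\top\mathbf f(\theta),$$

and take $U=K_3e+2K_1-1/k$ and $K=3K_3+k+2$. Then $|A_b|\le K$.

#### 4.3.2 Analysis

*Suppose $\varphi$ is unsatisfiable,* and take any $\mathbb A\in\mathcal A$. Round $\bar\theta=\mathbb E[B\mid\mathcal F_2]$ to a nearest point $\theta\in\Theta$, and write $\mathbf f=\mathbf f(\theta)$. Round $\mathbb E[\mathbf f\mid\mathcal F_1]$ entrywise to $\mathbf x\in\Xi^k$. Let $\nu_j$ and $\pi$ be the point masses at $x_j$ and $\theta$, and let $\mathbf z_\theta=\mathbf x$. This policy is feasible because $\Phi\le0$ on the cube.

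Put $\rho_1^2=\mathbb E\|\mathbf q_2-\mathbf f\|^2$. We use (4.5) and the fact that conditional expectation minimizes mean square error. The three parts of the objective satisfy

$$\begin{aligned}K_3\,\mathbb E(\theta-B)^2&\le K_3\big(n^{-2}+(\sqrt e+\rho)^2\big)\le K_3(e+3\rho+n^{-1}),\\
\mathbb E[w(B)\mathbf q_2^\top\mathbf h_2]&=2K_1\mathbb E\Big[\frac{w(\bar\theta)}{w(\theta)}\mathbf q_2^\top\mathbf f\Big]\le K_1(2-\rho_1^2)+\frac{2\kappa K_1}n,\\
\mathbb E\big[\|\mathbf x\|^2-2\mathbf x^\top\mathbf f\big]&\le\frac k{n^2}+\mathbb E\|\mathbf q_1-\mathbf f\|^2-1\le\frac kn-\frac1k+2\rho_1+\rho_1^2 .\end{aligned}$$

The terms in $1/n$ add up to at most $\Delta/8$. Also $2\rho_1-(K_1-1)\rho_1^2\le1/(K_1-1)=\Delta/8$. Therefore $J(\mathbb A)\le U+\Delta/4+K\rho$.

*Suppose $\boldsymbol\beta$ satisfies $\varphi$.* Take the reference law with $\sigma_j^*=2\beta_j-1$, and fix any core policy. Condition on $\mathcal F_2$, so that $l$ is known, and put $d_\theta=|\theta-\theta_l|$. If $\mathbf f(\theta)\ne\mathbf e_l$, then $d_\theta\ge H/2$. If $\mathbf f(\theta)=\mathbf e_l$, we use $w(\theta_l)/w(\theta)\ge1-\kappa d_\theta$. In both cases,

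$$\begin{aligned}\mathbb E[(\theta-B)^2\mid\mathcal F_2]&=\theta_l(1-\theta_l)+d_\theta^2,\\
2K_1\frac{w(\theta_l)}{w(\theta)}\mathbf e_l^\top\mathbf f(\theta)&\ge2K_1-\frac{4K_1(2+\kappa)}H\,d_\theta,\\
-2\mathbf z_\theta^\top\mathbf f(\theta)&\ge-2\mathbf z_\theta^\top\mathbf e_l-\frac8H\,\pi(\theta)\,d_\theta .\end{aligned}$$

Multiply the first line by $K_3\pi(\theta)$ and the second by $\pi(\theta)$. Add the third, sum over $\theta$, and take expectations. Since $K_3d_\theta^2-K_2d_\theta\ge-\Delta/8$ and $\mathbb E[\mathbf e_l\mid\mathcal F_1]=\boldsymbol\sigma/k$, the objective of the policy is at least

$$U-\frac\Delta8+\mathbb E\sum_{j,\xi}\nu_j(\xi)\,(\xi-\sigma_j/k)^2 .\tag{4.6}$$

Now $\Phi(\mathbf u)\le0$ and $\Phi(\boldsymbol\beta)=1$, so $|u_j-\beta_j|\ge1/M$ for some $j$. On the event $\boldsymbol\sigma=\boldsymbol\sigma^*$, the vector $\nu_j$ therefore puts mass at least $1/M$ at distance at least $1/k$ from $\sigma_j/k$. The expectation in (4.6) is at least $\frac1{2k}\cdot\frac1{Mk^2}=\Delta$. Hence $J(\mathbb A^*)\ge U+7\Delta/8$.

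By Lemma 4.1, an approximation of $V$ within $\Delta/5$ decides Problem 1. The numbers $n$, $K$, $L$, $R$ and $1/\Delta$ are all bounded by polynomials in $k$ and $M$, so an inverse polynomial $\varepsilon$ suffices.

For clauses of length at most three we may assume $M=O(k^3)$, so that $1/\varepsilon\le k^{O(1)}$. The exponential time hypothesis [12] excludes algorithms for such formulas with running time $2^{o(k)}$. This establishes the next theorem.

**Theorem 4.4** *Fix rational $\alpha\in(0,1)$ and $\lambda>0$, and consider four stages with $\boldsymbol\gamma=0$. Unless P = NP, the value $V$ cannot be computed within $\varepsilon R$ in time polynomial in the input size and $1/\varepsilon$. Under the exponential time hypothesis, there is $c>0$ such that time $\exp(\varepsilon^{-c})$ times a polynomial in the input size does not suffice either.*

Theorems 4.3 and 4.4 hold for every subfamily of $\mathcal P$ that contains the reference laws. In particular, they hold when the mean and covariance are known exactly, as in [3].

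They also hold if every recourse variable must have a random cost, as in [14]. Give each remaining recourse variable a random cost whose mean is its deterministic cost, and append a block $\epsilon^2\mathbf I$ of order $m'$ to $\boldsymbol\Sigma$. The new costs may be constant, so $V$ does not decrease. A policy may ignore them, so $V$ increases by at most $w(1)\,\epsilon\sqrt{m'}\max_{\mathcal Y}\|\mathbf y\|$. Choosing $\epsilon$ to make this at most $\Delta/20$ preserves the reductions.

## 5 Application to a two-stage transportation problem

### 5.1 Problem formulation

For $T=1$, problem (3.1) has one recourse vector for the tail and another for its complement. This agrees with [3], where each piece of the disutility has its own recourse vector. The SDP (2.16) in Theorem 2.1 of [14] has a single recourse vector, because its inequality (2.12) asks one vector to serve all $\mathbf q$. For $\boldsymbol\gamma=0$, its value is therefore at least that of the best constant policy.

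To see that the distinction matters, let one unit be shipped over two routes after their costs are observed. Take

$$\mathcal Y=\{\mathbf h\in\mathbb R^2_+:h_1+h_2=1\},\quad\mathbf c=0,\quad\boldsymbol\mu=(0,\tfrac12)^\top,\quad\boldsymbol\Sigma=\mathbf I,\quad\boldsymbol\gamma=0,\quad\alpha=\tfrac12,\quad\lambda=1 .$$

### 5.2 Results

The two scenarios of (3.1) have costs $\boldsymbol\mu+\mathbf u$ and $\boldsymbol\mu-\mathbf u$ with $\|\mathbf u\|\le1$. Their weights are $3/2$ and $1/2$. The constant policy $(1-t,t)$ has worst-case risk

$$t+\sqrt{(1-t)^2+t^2}\ge1 .$$

In the inner problem of (3.1), we may instead use $(\tfrac23,\tfrac13)$ in the tail scenario and $(1,0)$ in the other. By Theorem 3.2,

$$V\le\max_{\|\mathbf u\|\le1}\Big\{\frac14+\frac{u_1+u_2}2\Big\}=\frac14+\frac1{\sqrt2}<1 .$$

Thus the single-vector formulation can be strictly conservative. The conclusion of [14] that the two-stage problem is an SDP remains valid.

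## 6 Concluding remarks

Under moment ambiguity and the mean-CVaR criterion, the tractability of random costs depends on how often they are revealed. Unless P = NP, the running time needed for error $\varepsilon R$ changes twice. It is polynomial in $\log(1/\varepsilon)$ for two stages, polynomial in $1/\varepsilon$ but not in $\log(1/\varepsilon)$ for three, and not polynomial in $1/\varepsilon$ for four. Neither term of the criterion causes this on its own.

Two questions are left open. Our trees grow like a tower of exponentials in $T$, and we do not know whether a fixed accuracy can be reached in polynomial time when $T$ is part of the input. Our reductions also use correlations between stages, so they do not cover moment bounds imposed on each stage separately.

## References

[1] Aumann, R. J. & Maschler, M. (1995). *Repeated Games with Incomplete Information*. Cambridge, MA: MIT Press.

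[2] Beach, B., Hildebrand, R. & Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84, 869-912.

[3] Bertsimas, D., Doan, X. V., Natarajan, K. & Teo, C.-P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35, 580-602.

[4] Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78, 1-3.

[5] Buchheim, C. (2026). On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028.

[6] Dyer, M. & Stougie, L. (2006). Computational complexity of stochastic programming problems. *Mathematical Programming*, 106, 423-432.

[7] Eckstein, J., Eskandani, D. & Fan, J. (2016). Multilevel optimization modeling for risk-averse stochastic programming. *INFORMS Journal on Computing*, 28, 112-128.

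[8] Gao, R., Arora, R. & Huang, Y. (2024). Data-driven multistage distributionally robust linear optimization with nested distance. arXiv:2407.16346.

[9] Grötschel, M., Lovász, L. & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[10] Grüne, C., Johannes, B., Orlin, J. B. & Wulf, L. (2026). Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

[11] Hanasusanto, G. A., Kuhn, D. & Wiesemann, W. (2016). A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159, 557-569.

[12] Impagliazzo, R. & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 367-375.

[13] Kneser, H. (1952). Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences*, 234, 2418-2420.

[14] Ling, A., Sun, J., Xiu, N. & Yang, X. (2017). Robust two-stage stochastic linear optimization with risk aversion. *European Journal of Operational Research*, 256, 215-229. Theorem and equation numbers refer to the manuscript version.

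[15] Papadimitriou, C. H. (1985). Games against nature. *Journal of Computer and System Sciences*, 31, 288-301.

[16] Pardalos, P. M. & Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 15-22.

[17] Pflug, G. C. (2010). Version-independence and nested distributions in multistage stochastic optimization. *SIAM Journal on Optimization*, 20, 1406-1420.

[18] Pflug, G. C. & Pichler, A. (2016). Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 41, 682-699.

[19] Poss, M., Kurtz, J., Goerigk, M. & Henke, D. (2026). The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

[20] Shapiro, A., Dentcheva, D. & Ruszczyński, A. (2009). *Lectures on Stochastic Programming: Modeling and Theory*. Philadelphia: SIAM.

[21] Stockmeyer, L. J. & Meyer, A. R. (1973). Word problems requiring exponential time. *Proceedings of the Fifth ACM Symposium on Theory of Computing*, 1-9.

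[22] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

[23] Xin, L. & Goldberg, D. A. (2021). Time (in)consistency of multistage distributionally robust inventory models with moment constraints. *European Journal of Operational Research*, 289, 1127-1141.

[24] Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 103-114.
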